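\documentclass[11pt]{article}
\usepackage[T1]{fontenc}
\usepackage[authoryear]{natbib}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1.1in]{geometry}

\newtheorem{lem}{Lemma}[section]
\newtheorem{pro}{Proposition}[section]
\newtheorem{assum}{Assumption}
\numberwithin{equation}{section}

\newcommand{\E}{\mathbb{E}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\fh}{\widehat{f}}
\newcommand{\ft}{\widetilde{f}}

\begin{document}

\title{Sparse HP Filter: Risk Consistency via Summation by Parts}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
\noindent
In this paper, we give a short proof that the sparse Hodrick-Prescott (HP) filter of Lee, Liao, Seo and Shin is risk consistent. One summation by parts replaces the uniform law of large numbers behind the original proof. The argument needs only uncorrelated errors with bounded variances. With $T$ observations, penalty $\lambda$ and at most $\kappa$ kinks, it bounds the expected excess risk by a multiple of $T^{-1/2}+\lambda\kappa T^{-3}$. We also point out that a set inclusion assumed in the original statement has to be read as a constraint on the filter, and that two intermediate limits in that statement then need extra conditions, which we supply. Finally, we remove the constraint when the errors have more than two moments and $\kappa=o(T)$.
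\end{abstract}

\section{Introduction}

Since \citet{HP}, penalizing second differences has been a standard way to extract a trend from a time series. \citet{Kim} penalized their absolute values, which makes the fitted trend piecewise linear. \citet[][hereafter LLSS]{LLSS} kept the quadratic penalty, capped the number of kinks, and used the resulting \emph{sparse HP filter} to date changes in the COVID-19 contact rate. Their main theoretical result, Proposition 6.1, says that the excess risk of this filter tends to zero in probability.

Results of this kind usually rest on empirical process theory. For example, \citet{vdG} and \citet{vdGW} tied the consistency of least squares to entropy conditions; \citet{HW} and \citet{KP} obtained rates under heavy tails; \citet{SHH} found the minimax rates for splines with free knots under Gaussian errors. The proof of LLSS, which is the only proof of their proposition known to us, is in this tradition. It combines a martingale law of large numbers, stochastic equicontinuity, the Arzel\`a-Ascoli theorem, the uniform convergence theorem of \citet{Andrews}, and a bound on the largest observation.

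The goal of this paper is to prove risk consistency with none of these tools. The squared errors cancel from the excess risk, leaving a term that is linear in the errors. Summation by parts bounds this term by an average of absolute partial sums, and a variance calculation finishes the proof. This yields a finite-sample bound under weaker conditions on both the errors and the penalty.

The ingredients are classical. The closest earlier argument is the ``slow rate'' proof for LASSO, which applies H\"older's inequality to the so-called basic inequality \citep[see, e.g.,][]{BvdG,Chatterjee}; \citet[Section 6.1]{Wang} used it for $\ell_1$ trend filtering. That proof ends with a maximum of noise terms and therefore needs a maximal inequality. Here the increments of the trend are bounded in the sup-norm, so an average appears in place of the maximum. The same integration by parts underlies the standard bound on the Kantorovich distance between a distribution on the line and its empirical counterpart \citep[see, e.g.,][]{BL}. Our contribution is to observe that nothing more is needed for the sparse HP filter.

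In Section~\ref{sec:model}, we set up the model. In Section~\ref{sec:filter}, we define the filter, recall the statement of LLSS and explain how one of its hypotheses must be read. The new proof is in Section~\ref{sec:main}; the rest of Section~\ref{sec:theory} contains complements on which it does not depend. Section~\ref{sec:concl} concludes, and an appendix gives counterexamples. All references to LLSS are to the July 2020 arXiv version.

\section{A Time Series Model of the Trend}\label{sec:model}

In this section, we state the model and relate it to that of LLSS. We observe $y=(y_1,\ldots,y_T)^\top$, where $T\ge3$.

\begin{assum}[Signal plus Uncorrelated Error]\label{a:model}
We have $y_t=\mu_t+u_t$, where $\mu\in\mathbb{R}^T$ is nonrandom and may depend on $T$. The errors $u_1,u_2,\ldots$ have mean zero and are uncorrelated, and $\sigma:=\sup_t(\E|u_t|^p)^{1/p}<\infty$ for some $p\ge2$.
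\end{assum}

In LLSS, $\mu_t$ is the log contact rate. It is nonrandom in their proof, which uses $y_t-\E y_t=u_t$. Their errors are martingale differences with bounded $p$th moments, so Assumption~\ref{a:model} holds.

LLSS take $\mu$ from the class $\cF_T$ of vectors $(g(t/T))_{t\le T}$, where $g$ is continuous and piecewise linear with at most $\kappa$ kinks, has slopes bounded by a constant $C_1$, and is itself bounded by a constant $C_2$. We work with the larger class
\begin{equation}\label{eq:L}
\cL_T:=\bigl\{f\in\mathbb{R}^T:\ \max_{t<T}|f_{t+1}-f_t|\le C_1/T,\ \ \max_{t\le T}|f_t|\le C_2\bigr\}\supseteq\cF_T .
\end{equation}

\section{Filtering the Trend}\label{sec:filter}

\subsection{Sparse Hodrick-Prescott Trend Filtering}

Let $(Df)_t:=f_{t-1}-2f_t+f_{t+1}$ for $t=2,\ldots,T-1$. A \emph{kink} of $f$ is a date $t$ with $(Df)_t\ne0$, and $\|Df\|_0$ is the number of kinks. Let $\cF$ be a nonempty closed subset of $\{f:\|Df\|_0\le\kappa\}$, which may depend on the data. The choice in LLSS is
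\[
\cF(\kappa,M):=\{f:\|Df\|_0\le\kappa,\ \|Df\|_\infty\le M\},\qquad M:=\|Dy\|_\infty .
\]
For nonrandom $f$, define $S_n(f):=T^{-1}\|y-f\|_2^2$ and $S(f):=\E S_n(f)$. Given $\lambda\ge0$, the sparse HP filter and the ideal sparse filter are measurable choices of
\[
\fh\in\operatorname*{argmin}_{f\in\cF}\Bigl\{S_n(f)+\frac{\lambda}{T}\|Df\|_2^2\Bigr\}
\qquad\text{and}\qquad
f^*\in\operatorname*{argmin}_{f\in\cF}S(f).
\]
The excess risk is $R(\fh,f^*):=S(\fh)-S(f^*)\ge0$. Both $\lambda$ and $\kappa$ may vary with $T$.

\subsection{The Statement of LLSS}\label{sec:statement}

Besides the conditions on $u_t$ and $\mu$ described above, Proposition 6.1 of LLSS assumes
\begin{equation}\label{eq:hyp}
\cF\subseteq\cF_T\qquad\text{and}\qquad\lambda\kappa T^{-(1-1/p)}\to0 .
\end{equation}
Its conclusion is that $R(\fh,f^*)\to_p0$. It also records the two limits from which LLSS deduce this conclusion:
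\begin{align}
\sup_{f\in\cF}|S_n(f)-S(f)|&\to_p0,\label{eq:ulln}\\
\lambda\kappa M^2/T&\to_p0.\label{eq:pen}
\end{align}

The inclusion in \eqref{eq:hyp} cannot hold for $\cF=\cF(\kappa,M)$ as written, because that set contains every constant vector while $\cF_T$ is bounded. Nor can it simply be deleted: $\lambda=0$ and $\kappa=T-2$ would then be allowed, giving $\fh=y$. It has content as a restriction on the feasible set, as in $\cF=\cF(\kappa,M)\cap\cF_T$. We prove risk consistency for \emph{every} feasible set that satisfies the inclusion, so nothing depends on how the restriction is imposed. We return to \eqref{eq:ulln} and \eqref{eq:pen} in Section~\ref{sec:limits}, and to the unrestricted set $\cF(\kappa,M)$ in Section~\ref{sec:free}.

\section{Theory}\label{sec:theory}

\subsection{Risk Consistency of the Sparse HP Filter}\label{sec:main}

Expanding the square under Assumption~\ref{a:model} gives, for all $f\in\mathbb{R}^T$,
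\begin{equation}\label{eq:expand}
S_n(f)-S(f)=W+\frac2T u^\top(\mu-f),\qquad W:=\frac1T\sum_{t=1}^T(u_t^2-\E u_t^2).
\end{equation}
Since $f^*$ is feasible, $S_n(\fh)-S_n(f^*)\le\lambda\|Df^*\|_2^2/T$. Take the difference of \eqref{eq:expand} at $\fh$ and at $f^*$. The term $W$ cancels, and we are left with the usual basic inequality.

\begin{lem}\label{lem:basic}
Under Assumption~\ref{a:model},
\[
T\,R(\fh,f^*)\le 2u^\top(\fh-f^*)+\lambda\|Df^*\|_2^2 .
\]
\end{lem}

To bound the right-hand side, we use a weaker form of the inclusion in \eqref{eq:hyp}.

\begin{assum}[Bounded Level and Slope]\label{a:lip}
$\cF\subseteq\cL_T$.
\end{assum}

\begin{pro}\label{pro:main}
Under Assumptions~\ref{a:model} and \ref{a:lip}, for every $T\ge3$,
\begin{equation}\label{eq:main}
\E R(\fh,f^*)\le\frac{4(C_1+C_2)\sigma}{\sqrt T}+\frac{4C_1^2\lambda\kappa}{T^3}.
\end{equation}
Hence $R(\fh,f^*)\to0$ in mean and in probability whenever $\lambda\kappa/T^3\to0$.
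\end{pro}

The hypotheses \eqref{eq:hyp} imply both Assumption~\ref{a:lip} and $\lambda\kappa/T^3\to0$. Proposition~\ref{pro:main} therefore contains the risk consistency result of LLSS, for every $p\ge2$ and whether or not $\kappa$ grows.

\begin{proof}[Proof of Proposition~\ref{pro:main}]
Let $U_t:=u_1+\cdots+u_t$. For every $f\in\cL_T$, summation by parts gives
\begin{equation}\label{eq:abel}
|u^\top f|=\Bigl|U_Tf_T-\sum_{t=1}^{T-1}U_t(f_{t+1}-f_t)\Bigr|
\le C_2|U_T|+\frac{C_1}{T}\sum_{t=1}^{T-1}|U_t|=:Z .
\end{equation}
The errors are uncorrelated, so $\E|U_t|\le(\E U_t^2)^{1/2}\le\sigma\sqrt T$ and $\E Z\le(C_1+C_2)\sigma\sqrt T$. The vector $Df^*$ has at most $\kappa$ nonzero entries. Each is a difference of two increments of $f^*$, hence at most $2C_1/T$ in absolute value. By Lemma~\ref{lem:basic},
\begin{equation}\label{eq:path}
T\,R(\fh,f^*)\le4Z+4C_1^2\lambda\kappa/T^2 .
\end{equation}
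Taking expectations gives \eqref{eq:main}, and Markov's inequality gives convergence in probability.
\end{proof}

The proof uses Assumption~\ref{a:lip} only to place $\fh$ and $f^*$ in $\cL_T$. Moreover, \eqref{eq:path} holds sample by sample, and $Z$ does not involve the tuning parameters. Consistency thus extends to any data-driven choice of $(\kappa,\lambda)$ with $\lambda\kappa=o_p(T^3)$, such as cross-validation over a fixed grid.

\subsection{The Two Intermediate Limits}\label{sec:limits}

The proof above bypasses \eqref{eq:ulln} and \eqref{eq:pen}. This is necessary: once the inclusion is read as a restriction on $\cF$, both limits can fail under the hypotheses of LLSS, as Appendix~\ref{app} shows. The next proposition gives correct versions.

\begin{pro}\label{pro:limits}
Let Assumptions~\ref{a:model} and \ref{a:lip} hold and let $\mu\in\cL_T$. Then \eqref{eq:ulln} holds if and only if $W\to_p0$, and \eqref{eq:pen} holds if $\lambda\kappa T^{-(1-2/p)}\to0$.
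\end{pro}

\begin{proof}[Proof of Proposition~\ref{pro:limits}]
By \eqref{eq:expand} and \eqref{eq:abel}, the supremum in \eqref{eq:ulln} differs from $|W|$ by at most $4Z/T$, which tends to zero in mean. Next, $M\le2C_1/T+4\max_{t\le T}|u_t|$ and $\E\max_{t\le T}|u_t|^p\le T\sigma^p$. Hence $M^2=O_p(T^{2/p})$.
\end{proof}

For instance, $W\to_p0$ if $p>2$ and the conditional second moment of $u_t$ given the past is nonrandom. To see this, recall that martingale differences $X_t$ satisfy $\E|\sum_tX_t|^r\le2\sum_t\E|X_t|^r$ for $1\le r\le2$ \citep{vBE}. Taking $X_t=u_t^2-\E u_t^2$ and $r=\min(p/2,2)$ gives $\E|W|^r=O(T^{1-r})$.

\subsection{Risk Consistency without the Inclusion}\label{sec:free}

In this subsection, the filter searches over all of $\cF(\kappa,M)$, with no bound on its level or slope. We require the true trend to have at most $\kappa$ kinks, which is Assumption 3 of LLSS.

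\begin{pro}\label{pro:free}
Let Assumption~\ref{a:model} hold with $p>2$, let $\mu\in\cL_T$ with $\|D\mu\|_0\le\kappa$, and let $\cF=\cF(\kappa,M)$. If $\kappa/T\to0$ and $\lambda\kappa/T^3\to0$, then $R(\fh,f^*)\to_p0$.
\end{pro}

When $\lambda$ is bounded away from zero, both rate conditions follow from the one in \eqref{eq:hyp}. The proof treats intervals with and without a kink separately, a familiar device in segmented regression \citep[see, e.g.,][]{ADLS}.

\begin{proof}[Proof of Proposition~\ref{pro:free}]
We first check that $\mu\in\cF$ with probability tending to one. If $Du=0$, then $M=\|D\mu\|_\infty$. If $\|Du\|_\infty\ge4C_1/T$, then $M\ge2C_1/T\ge\|D\mu\|_\infty$. Since $\|Du\|_\infty$ is nondecreasing in $T$, on each sample path one of these cases holds for all large $T$.

On the event $\mu\in\cF$, we have $f^*=\mu$ and $T\,R(\fh,f^*)=\|h\|_2^2$, where $h:=\fh-\mu$ has at most $2\kappa$ kinks. Let $m:=\lceil\sqrt{(\kappa+1)T}\,\rceil$, so that $m/T\to0$ and $\kappa/m\to0$. For large $T$, fix a partition of $\{1,\ldots,T\}$ into $m$ intervals, each with at most $2T/m$ points. Let $\Pi$ be the orthogonal projection onto the vectors that are affine on each interval. It is nonrandom and has trace at most $2m$.

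Let $B$ be the union of the intervals that contain a kink of $h$, so that $|B|\le4\kappa T/m$. Write $v_B$ for a vector $v$ with its entries outside $B$ set to zero. Then $\Pi h_{B^c}=h_{B^c}$, and the Cauchy-Schwarz inequality gives
\[
u^\top h=(\Pi u)^\top h_{B^c}+u_B^\top h_B\le N\|h\|_2,\qquad N^2:=\|\Pi u\|_2^2+\|u_B\|_2^2 .
\]
Combining Lemma~\ref{lem:basic} with $2N\|h\|_2\le2N^2+\|h\|_2^2/2$, we get, on the event $\mu\in\cF$,
\[
R(\fh,f^*)\le4N^2/T+8C_1^2\lambda\kappa/T^3 .
\]
Because the errors are uncorrelated, $\E\|\Pi u\|_2^2=\sum_t\Pi_{tt}\E u_t^2\le2m\sigma^2$. By H\"older's inequality, $\|u_B\|_2^2\le(4\kappa T/m)^{1-2/p}(\sum_{t\le T}|u_t|^p)^{2/p}$. Jensen's inequality now yields
\[
\E N^2/T\le\sigma^2\bigl\{2m/T+(4\kappa/m)^{1-2/p}\bigr\}\to0. \qedhere
\]
\end{proof}

\subsection{The Risk Bound for the $\ell_1$ Filter}

For completeness, we also derive the companion bound in Proposition 6.2 of LLSS. The argument is the standard one of \citet{BRT}, written out in full, and we claim no novelty for it.

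Let $\ft$ minimize $\|y-f\|_2^2+\lambda\|Df\|_1$ over $\mathbb{R}^T$. Let $P$ be the orthogonal projection onto $\ker D$, and let $X:=D^\top(DD^\top)^{-1}$. Then $PX=0$ and $XD=I-P$. It follows that $X=(I-P)G$ for any right inverse $G$ of $D$, so $X$ is the matrix $\widetilde X$ of LLSS. Let $J$ be the set of kinks of $\mu$, and define
\[
\zeta:=\inf\Bigl\{\frac{\|X\theta\|_2^2}{T\|\theta\|_2^2}:\ \theta\ne0,\ \|\theta_{J^c}\|_1\le9\|\theta_J\|_1\Bigr\}.
\]
This is positive because $X$ is injective.

\begin{pro}\label{pro:l1}
On the event $2.5\|X^\top u\|_\infty<\lambda$,
\[
\frac1T\|\ft-\mu\|_2^2\le\frac1Tu^\top Pu+\frac{(1.8\lambda)^2|J|}{\zeta T^2},
\]
where the last term is zero if $J$ is empty.
\end{pro}

The bound of LLSS is $2u^\top Pu/T+2\|X^\top X/T\|_\infty\{18\lambda|J|/(\zeta T)\}^2$. It follows from Proposition~\ref{pro:l1}, since taking $\theta$ to be a coordinate vector indexed in $J$ shows that $\zeta\le\|X^\top X/T\|_\infty$.

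\begin{proof}[Proof of Proposition~\ref{pro:l1}]
Adding an element of $\ker D$ leaves the penalty unchanged, so $P\ft=Py$. Thus $\ft-\mu=Pu+X\delta$, where $\delta:=D(\ft-\mu)$, and the two summands are orthogonal. Comparing the objective at $\ft$ and at $\mu+Pu$ gives
\begin{align*}
\|X\delta\|_2^2&\le2u^\top X\delta+\lambda\bigl(\|D\mu\|_1-\|D\mu+\delta\|_1\bigr)\\
&\le0.8\lambda\|\delta\|_1+\lambda\bigl(\|\delta_J\|_1-\|\delta_{J^c}\|_1\bigr)
=1.8\lambda\|\delta_J\|_1-0.2\lambda\|\delta_{J^c}\|_1 .
\end{align*}
Hence $\|\delta_{J^c}\|_1\le9\|\delta_J\|_1$. If $J$ is empty, then $\delta=0$. Otherwise,
\[
\|X\delta\|_2^2\le1.8\lambda\sqrt{|J|}\,\|\delta\|_2\le1.8\lambda\sqrt{|J|/(\zeta T)}\,\|X\delta\|_2,
\]
so $\|X\delta\|_2^2\le(1.8\lambda)^2|J|/(\zeta T)$. Add $\|Pu\|_2^2$ and divide by $T$.
\end{proof}

\section{Conclusions}\label{sec:concl}

We have derived risk consistency of the sparse HP filter from the basic inequality and one summation by parts. When the level and slope of the fitted trend are bounded, the number of kinks enters only through the penalty, and two moments suffice. Without those bounds, sparsity gives consistency if $p>2$ and $\kappa=o(T)$. We do not claim that the rate in \eqref{eq:main} is optimal, and our arguments do not address the estimated kink dates. Whether their consistency has an equally elementary proof is a question for future work.

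\appendix
\section*{Appendix}

\section{Counterexamples to the Intermediate Limits}\label{app}

In this appendix, we show that \eqref{eq:ulln} and \eqref{eq:pen} can fail for any $p\ge2$. Let $q:=3p/2$, and let $\varepsilon_t$ be independent and symmetric with $\Pr(|\varepsilon_t|>x)=x^{-q}$ for $x\ge1$. Let $\xi$ be uniform on $\{1,2\}$ and independent of them. Set
\[
\mu=0,\qquad u_t=\xi\varepsilon_t,\qquad\kappa=1,\qquad\lambda=T^{1-2/q}.
\]
Take any feasible set $\cF\subseteq\cF_T$ that contains the true trend $0$. The errors are martingale differences with positive conditional variances and bounded $p$th moments. Also, $\lambda\kappa T^{-(1-1/p)}=T^{-1/(3p)}\to0$, so \eqref{eq:hyp} holds.

By the strong law of large numbers,
\[
S_n(0)-S(0)=W\to(\xi^2-5/2)\,\E\varepsilon_1^2\ne0\quad\text{almost surely}.
\]
Hence \eqref{eq:ulln} fails.

Next, the variables $V_j:=\varepsilon_{3j-2}-2\varepsilon_{3j-1}+\varepsilon_{3j}$, $j\le T/3$, are independent, and $M\ge\max_j|V_j|$. By symmetry, $|V_j|\ge|\varepsilon_{3j}|$ with probability at least $1/2$ given $\varepsilon_{3j}$. Thus $\Pr(|V_j|>T^{1/q})\ge1/(2T)$, and
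\[
\Pr(\lambda\kappa M^2/T>1)=\Pr(M>T^{1/q})\ge1-\Bigl(1-\frac1{2T}\Bigr)^{\lfloor T/3\rfloor}\to1-e^{-1/6}>0 .
\]
Hence \eqref{eq:pen} fails. This part also applies with $\xi\equiv1$, that is, with i.i.d.\ errors.

When $p=2$, \eqref{eq:ulln} can fail even for independent errors with unit variance. Let $u_t=\pm2^t$ with probability $4^{-t}/2$ each, and $u_t=0$ otherwise. By the Borel-Cantelli lemma, only finitely many $u_t$ are nonzero, so $W\to-1$ almost surely.

In all these examples, Proposition~\ref{pro:main} still gives $R(\fh,f^*)\to_p0$.

\end{document}
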